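# A Short Proof that Markovian Machines Compete with Finite-State Machines on Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Merhav and Feder states that, on every individual sequence and for a broad family of loss functions, a Markovian machine of high enough order does almost as well as any machine with a given number of states. A short proof is given. One exponential inequality for fixed strategies is multiplied along a window of the data and summed over the possible initial states. No conditional entropies, chain rule, or joint distributions of states and letters are used. The argument applies at every sequence length, and it covers randomized machines by taking an expectation. A misplaced constant in the original statement is corrected.**

***Index Terms*—Sequential decision, individual sequences, finite-state machines, Markovian machines, Bayes response, exponential moments.**

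## I. Introduction

Prediction, coding, and gambling share a simple abstract description. Letters $x_1,x_2,\ldots$ arrive one by one, a strategy $b_t$ has to be chosen before $x_t$ is revealed, and the choices are judged by the average of a loss $l(b_t,x_t)$. When nothing is assumed about the origin of the data, a natural benchmark is the best finite-state machine (FSM) with $M$ states, selected in hindsight. Such a machine can remember an event for arbitrarily long, whereas a Markovian machine of order $k$ remembers only the last $k$ letters.

The main result of Merhav and Feder [6, Theorems 2 and 4] is that this advantage is small. Under a Hölder condition of order $\delta$ on the loss, the best Markovian machine of order $k$ trails the best $M$-state machine, deterministic or randomized, by $O((k^{-1}\ln M)^{\delta/2})$ on every sequence. Their universal scheme for the class of all FSM's rests on this fact.

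The proofs known to us follow the method that Feder, Merhav, and Gutman [5] introduced for binary prediction. One forms the joint empirical distribution of states and blocks of letters, and replaces the given machine by a refined one that sees an old state and the letters after it. The gain of the refined machine is bounded by a conditional mutual information, using the inequalities of Pinsker and Jensen. These bounds are then combined by Jensen's inequality again, the chain rule, and the bound $\ln M$ on the entropy of the state. In [6] the data are also extended so that the state sequence closes into a cycle, and randomized machines require a conditional independence calculation. A recent streamlined version, for binary prediction, is that of Cifuentes, Figueira, Bendersky, and Moroni [4, Lemmas 1–5 and Proposition 1]. Sagan and Weissman [7] treat the logarithmic loss along the same lines, and Sharan, Kakade, Liang, and Valiant [9] give a probabilistic counterpart.

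Here the states never enter an empirical distribution. On each window of $k+1$ letters, we compare the Bayes responses to the letter frequencies with a copy of the machine started in a *fixed* state. A single-letter inequality shows that the exponentiated gain of this copy, after an allowance of $\epsilon$ per letter, averages to at most $1/M$ over the windows. On every window the true machine is one of the $M$ copies, so its own exponentiated gain averages to at most $1$. The theorem then follows from $1+y\le e^y$. Of the steps listed above, only Pinsker's inequality remains, and its short proof is included.

The ingredients have precedents. Averaging over the orders $0,\ldots,k$ is taken from [5], and it reappears in the restart schemes of Schneider and Vodrahalli [8]. Allowing for every initial state in each block goes back at least to Ziv and Lempel [11]. Bounding one exponential by a sum of $M$ of them is standard in prediction with expert advice [3], and Abernethy, Agarwal, Bartlett, and Rakhlin [1] study regret through conditional Bayes responses. Our single-letter inequality is a form of the central condition of van Erven, Grünwald, Mehta, Reid, and Williamson [10]. It is derived by the usual duality between divergence and exponential moments, as in Bobkov and Götze [2]. The contribution is the proof that results from combining these ideas.

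Section II establishes the single-letter inequality. Section III states the theorem and explains the corrected constant and the treatment of the first $k$ letters. Section IV concerns randomized machines.

## II. Fixed Strategies

Let $\boldsymbol X$ be a finite alphabet, $\boldsymbol B$ a set of strategies, and $l:\boldsymbol B\times\boldsymbol X\to(-\infty,+\infty]$ a loss function. We read $e^{-\infty}$ as $0$, and expectations range over letters of positive probability. For each distribution $P$ on $\boldsymbol X$, the minimum of $E_Pl(b,X)$ over $b$ is assumed to be finite and attained at a strategy $b^*(P)$, the Bayes response. Put

$$\Delta(P\|Q)=E_P\big[l(b^*(Q),X)-l(b^*(P),X)\big]$$

and $\|P-Q\|=\sum_x|P(x)-Q(x)|$. The hypothesis is the one in [6], and we keep its name.

*Assumption B:* For some $C>0$ and $\delta>0$, all distributions $P,Q$ on $\boldsymbol X$ satisfy

$$\Delta(P\|Q)\le C\|P-Q\|^\delta. \tag{1}$$

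No strategy beats $b^*(Q)$ on average under $Q$. The following lemma says that, after a small allowance, none beats it in exponential average either.

*Lemma 1:* Let Assumption B hold with $\delta\le2$. Given $v>0$, put $\epsilon=Cv^\delta$ and $\eta=v^{2-\delta}/(\delta C)$. Then, for every $Q$ and every $b\in\boldsymbol B$,

$$E_Q\exp\big\{\eta\,[\,l(b^*(Q),X)-l(b,X)-\epsilon\,]\big\}\le e^{-v^2/2}. \tag{2}$$

*Proof of Lemma 1:* Let $d(x)=l(b^*(Q),x)-l(b,x)$, and let $Z$ be the left-hand side of (2), which we may assume positive. Define the distribution $P(x)=Q(x)e^{\eta[d(x)-\epsilon]}/Z$, and let $r=\|P-Q\|$. Then $E_Pd(X)\le\Delta(P\|Q)\le Cr^\delta$, while Pinsker's inequality gives $E_P\ln[P(X)/Q(X)]\ge r^2/2$. Hence

$$\ln Z=\eta\,[E_Pd(X)-\epsilon]-E_P\ln\frac{P(X)}{Q(X)}\le\eta C(r^\delta-v^\delta)-\frac{r^2}{2}.$$

The last expression has derivative $r[(v/r)^{2-\delta}-1]$ in $r$. It is therefore largest at $r=v$, where it equals $-v^2/2$. □

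To verify Pinsker's inequality, put $P_\theta=Q+\theta(P-Q)$ and $F(\theta)=\sum_xP_\theta(x)\ln[P_\theta(x)/Q(x)]$, summing over the support of $Q$. Then $F(0)=F'(0)=0$, and for $0\le\theta<1$ the Cauchy–Schwarz inequality gives $F''(\theta)=\sum_x[P(x)-Q(x)]^2/P_\theta(x)\ge r^2$. Thus $F(1)\ge r^2/2$.

The restriction $\delta\le2$ excludes only a degenerate case. Taking $P$ in (1) to be a point mass gives

$$l(b^*(Q),x)\le\min_bl(b,x)+2^\delta C, \tag{3}$$

so Bayes responses have finite losses. For arbitrary $P,Q$, let $R_i=Q+(i/N)(P-Q)$, so that $P=(N-i)R_{i+1}-(N-i-1)R_i$. Telescoping through the strategies $b^*(R_i)$ yields

$$\Delta(P\|Q)=\sum_{i=0}^{N-1}\big[(N-i)\Delta(R_{i+1}\|R_i)+(N-i-1)\Delta(R_i\|R_{i+1})\big]\le N^2C\,(2/N)^\delta .$$

If $\delta>2$, letting $N\to\infty$ shows that $\Delta\equiv0$. One fixed strategy then minimizes $l(\cdot,x)$ for every $x$, and the theorems below are trivial.

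## III. Deterministic Finite-State Machines

An $M$-state machine consists of a set $\boldsymbol S$ of $M$ states, an initial state $s_1$, and maps $f:\boldsymbol S\to\boldsymbol B$ and $g:\boldsymbol X\times\boldsymbol S\to\boldsymbol S$. On the input $\boldsymbol x^n=(x_1,\ldots,x_n)$ it runs according to

$$b_t=f(s_t),\qquad s_{t+1}=g(x_t,s_t). \tag{4}$$

Let $u_M(\boldsymbol x^n)$ be the least value of $n^{-1}\sum_{t=1}^nl(b_t,x_t)$ over all such machines. We write $x_i^j$ for the word $(x_i,\ldots,x_j)$, which is empty when $j<i$.

### Markovian Machines

The state of a Markovian machine of order $k$ at time $t$ is $x_{t-k}^{t-1}$. For $t\le k$, when fewer letters are available, it is $x_1^{t-1}$. The first $k$ strategies can thus be chosen freely, as in [7]. Let $u(\boldsymbol x^n;\mathcal M_k)$ be the least average loss of such a machine.

*Theorem 1:* Under Assumption B, for all positive integers $n,k,M$ and all $\boldsymbol x^n\in\boldsymbol X^n$,

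$$u(\boldsymbol x^n;\mathcal M_k)\le u_M(\boldsymbol x^n)+C\left(\frac{2\ln M}{k+1}\right)^{\delta/2}. \tag{5}$$

We prove this in the Appendix. It is Theorem 2 of [6], and two points about the statement need comment.

First, the last term is printed in [6] as $(2C\ln M/(k+1))^{\delta/2}$. That form follows from (5) when $C\le1$ or $\delta=2$, and it is trivial when $\delta>2$, but it is false in general. Let $l$ be $12$ times the binary Hamming loss, so that (1) holds with $C=12$ and $\delta=1$, and let $\boldsymbol x^n=001001\cdots001$. A three-state machine has no loss, while $u(\boldsymbol x^n;\mathcal M_1)=4>\sqrt{12\ln3}$. The slip is in [6, eq. (A.2)], where $C$ should be $C^{2/\delta}$. With this repair, the calculation in [6] gives exactly the constant in (5).

Second, a bound for finite $n$ needs some convention for the first $k$ letters. The proof in [6] reads the data cyclically, after appending a suffix that returns the machine to its initial state. Our proof gives (5) in that setting too. If instead the Markovian machine must start from a prescribed $k$-tuple, it gives (5) with an additional term $2^\delta Ck/n$. Both variants are checked in the Appendix.

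A Markovian machine is itself an FSM. Letting $n$, $k$, and $M$ tend to infinity in that order, we therefore obtain, for every infinite sequence,

$$\lim_{k\to\infty}\limsup_{n\to\infty}u(\boldsymbol x^n;\mathcal M_k)=\lim_{M\to\infty}\limsup_{n\to\infty}u_M(\boldsymbol x^n).$$

## IV. Randomized Finite-State Machines

A randomized machine replaces (4) by random choices. It draws $b_t$ from a distribution $p(\cdot\mid s_t)$ and $s_{t+1}$ from a distribution $q(\cdot\mid x_t,s_t)$, using fresh randomness each time. The initial state may be random as well. The input remains fixed, and $E$ denotes expectation over these choices.

*Theorem 2:* Under Assumption B, for all positive integers $n,k,M$, all $\boldsymbol x^n\in\boldsymbol X^n$, and every randomized $M$-state machine,

$$u(\boldsymbol x^n;\mathcal M_k)\le E\left\{\frac1n\sum_{t=1}^nl(b_t,x_t)\right\}+C\left(\frac{2\ln M}{k+1}\right)^{\delta/2}. \tag{6}$$

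This is Theorem 4 of [6], with the same correction of the constant. Its proof, also in the Appendix, needs no further estimate, because the inequality behind Theorem 1 holds for every sequence of states.

## Appendix

*Proof of Theorem 1:* By Section II we may assume $\delta\le2$. Fix $v>\sqrt{2\ln M/(k+1)}$, take $\epsilon$ and $\eta$ from Lemma 1, and put $\rho=e^{-v^2/2}$, so that $M\rho^{k+1}\le1$. It suffices to prove (5) with last term $\epsilon=Cv^\delta$.

Fix an $M$-state machine with finite loss on $\boldsymbol x^n$. Let $b(s,w)$ be the strategy it outputs after starting in state $s$ and reading the word $w$. Let $Q_w$ be the empirical distribution of the letters that follow the occurrences of $w$ in $\boldsymbol x^n$; for the empty word, these are all $n$ letters. For $s\in\boldsymbol S$, $1\le t\le n$, and $0\le j\le k$, define

$$d_j(t,s)=l(b^*(Q_w),x_{t+j})-l(b(s,w),x_{t+j}),\qquad w=x_t^{t+j-1}, \tag{A.1}$$

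if $t+j\le n$, and $d_j(t,s)=0$ otherwise. For $0\le j\le k+1$, put

$$W_j(s)=\frac1n\sum_{t=1}^n\ \prod_{i=0}^{j-1}e^{\eta[d_i(t,s)-\epsilon]}.$$

Then $W_0(s)=1$, and we claim that $W_{j+1}(s)\le\rho W_j(s)$. Group the indices $t\le n-j$ by the word $w=x_t^{t+j-1}$. Within a group, the first $j$ factors and the strategy $b(s,w)$ are constant, and the letters $x_{t+j}$ have empirical distribution $Q_w$. By (2), the new factor averages to at most $\rho$ over the group. For $t>n-j$ the new factor is $e^{-\eta\epsilon}$, which is at most $\rho$ by (2) with $b=b^*(Q)$. This proves the claim.

Consequently, for *any* states $s_1,\ldots,s_n$, the inequality $1+y\le e^y$ gives

$$
\begin{aligned}
1+\frac\eta n\sum_{t=1}^n\sum_{j=0}^k\,[d_j(t,s_t)-\epsilon]
&\le\frac1n\sum_{t=1}^n\prod_{j=0}^ke^{\eta[d_j(t,s_t)-\epsilon]}\\
&\le\sum_{s\in\boldsymbol S}W_{k+1}(s)\le M\rho^{k+1}\le1,
\end{aligned}
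$$

that is,

$$\sum_{j=0}^k\sum_{t=1}^nd_j(t,s_t)\le(k+1)\,n\epsilon. \tag{A.2}$$

Now take the actual states of the machine. Then $b(s_t,x_t^{t+j-1})=b_{t+j}$, and so for each $j\le k$,

$$
\begin{aligned}
\sum_{t=1}^nd_j(t,s_t)&=\sum_{t=j+1}^n\Big[l\big(b^*(Q_{x_{t-j}^{t-1}}),x_t\big)-l(b_t,x_t)\Big]\\
&\ge n\,u(\boldsymbol x^n;\mathcal M_k)-\sum_{t=1}^nl(b_t,x_t).
\end{aligned} \tag{A.3}
$$

The inequality holds because a Markovian machine of order $k$ can play a minimizer of $l(\cdot,x_t)$ at the times $t\le j$ and $b^*(Q_{x_{t-j}^{t-1}})$ afterward. Substituting (A.3) into (A.2) proves the theorem. □

*Proof of Theorem 2:* We may assume that the expected loss is finite and that $\delta\le2$. For each state $s$ and each word $w$ of length at most $k$, draw $b(s,w)$ from the distribution of the machine's output after it starts in $s$ and reads $w$. Make these draws independently of the actual run.

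The derivation of (A.2) used no property of the table $b(s,w)$ or of the states, so (A.2) holds for every outcome. By the Markov property of the run, $b(s_t,x_t^{t+j-1})$ has the same distribution as $b_{t+j}$, so (A.3) holds in expectation. Taking the expectation of (A.2) gives (6). □

### Other Conventions and Losses

In the cyclic setting of [6], where $s_{n+1}=s_1$, read all time indices in the proof of Theorem 1 modulo $n$. The case $t+j>n$ disappears, the middle sum in (A.3) runs over all $n$ indices, and (5) follows as before.

With a prescribed initial $k$-tuple, let the Markovian machine in (A.3) always play $b^*(Q_w)$, where $w$ consists of the last $j$ letters of its state and $Q_w$ is arbitrary if not yet defined. Only the times $t\le j$ are affected. By (3), the average loss grows by at most $2^\delta Ck/n$.

For the logarithmic loss $l(b,x)=-\ln b(x)$, where $b$ is a distribution on $\boldsymbol X$, Assumption B fails. However, $E_Q[b(X)/Q(X)]\le1$, which is (2) with $\eta=1$ and $\epsilon=v^2/2$. The same proofs then give (5) and (6) with last term $(\ln M)/(k+1)$, the bound obtained for deterministic machines in [7].

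Finally, let $0\le l\le L$, and replace the first term of (A.1) by its mean $E_{Q_w}l(b^*(Q_w),X)$. This leaves the sums in (A.3) unchanged. Within each group, $d_j(t,s)$ now has nonpositive mean and lies in an interval of length $L$. Any such variable $Y$ satisfies $Ee^{\eta Y}\le e^{\eta^2L^2/8}$ for $\eta>0$, by Hoeffding's lemma (see [3]). Hence $W_{j+1}(s)\le\rho W_j(s)$ holds with $\eta=2v/L$ and $\epsilon=Lv/2$. The last term of (5) and (6) becomes $L\sqrt{(\ln M)/(2(k+1))}$, which recovers the sharper constant of [4] and [5] for binary prediction.
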